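\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Stability of Age-Aware CSMA:\\ A Short Proof by Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the stability results of Maatouk, Assaad, and Ephremides for age-aware Carrier Sense Multiple Access (\textbf{CSMA}). In their model, finitely many links share a collision-free channel, transmission times are exponential, and the back-off rate of each link is a positive multiple of its Age of Information (\textbf{AoI}). We prove that the system is positive recurrent with respect to every non-empty bounded open set of states, and that all the age moments are bounded in time and converge. To do so, we drive the system by Poisson clocks and exhibit an event of positive probability on which all initial states lead to the same point of the given set. Arbitrarily large initial ages are handled by a count: each link can disturb a prescribed schedule at most once. No Lyapunov function or ergodic theorem is used. The argument also gives exponential convergence in total variation, uniformly in the initial state, and a variant covers the single-age model of the same authors with a non-zero polynomial reset rate.
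\end{abstract}

\section{Introduction}
Monitoring and control applications act on data that loses its value as it grows old. The Age of Information (\textbf{AoI}) of \cite{kaul} measures this effect. If the newest packet that a monitor holds at time $t$ was generated at time $g(t)$, its age is
\begin{equation}
\Delta(t)=t-g(t).
\end{equation}
Yates and Kaul \cite{yates} showed how to compute average ages by modeling a network as a Stochastic Hybrid System (\textbf{SHS}) with constant transition rates. Maatouk, Assaad, and Ephremides \cite{mae} then let the rates depend on the ages. The moment equations no longer close in that setting, so the existence of a steady state needs a separate proof. Their main result concerns a Carrier Sense Multiple Access (\textbf{CSMA}) network whose back-off rates are proportional to the ages. It states that the network is positive recurrent with respect to every non-empty bounded open set \cite[Theorem~5]{mae} and, as a consequence, that all its moments are bounded in time \cite[Theorem~6]{mae}.

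The proof in \cite{mae} has several stages. It establishes the strong Markov property, bounds exit times through a Lyapunov function and Dynkin's formula, and proves the recurrence of the discrete state. It then follows a round-robin schedule along a doubly indexed family of stopping times. The moment bounds come from higher moments of return times, and convergence comes from a cited ergodic theorem. The delicate point is that the rates are unbounded. Since a very old link seizes an idle channel almost at once, the probability of following a given schedule has no positive lower bound over the starting states. This dependence is present in the cycle probabilities of \cite[Appendix~F]{mae}, which are treated there as constants. We know of no other proof for this model. The Lyapunov drift analysis of \cite{fresh} concerns the average age of a different, slotted protocol.

Our proof keeps the round-robin schedule of \cite{mae} and combines it with two classical tools. The first is the thinning of Poisson processes \cite{lewis,bremaud}. The second is the use of events that erase the initial condition, as in the renovation method and in coupling from the past \cite{borovkov,propp,foss}. Erasing the initial condition by making every component jump is also familiar from neuron models \cite{robert,hodara}. The closest construction that we know is that of Raad, Ditlevsen, and L\"ocherbach \cite[Section~2.1]{raad}. They prescribe Poisson points that make the units of a Hawkes process jump in order, on an additional event that controls the past and bounds the intensities. The step that we add makes such control unnecessary for CSMA. A link can take advantage of its initial age only once, so if a schedule for $n$ links is offered $n+1$ times in a row, the last offer is followed from every initial state. Our contributions are the following:
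\begin{itemize}
\item We prove \cite[Theorems~5 and~6]{mae} for any number of links and all positive parameters. The proof consists of two short pathwise lemmas and a geometric-trials argument. Its only ingredient from the theory of jump processes is the thinning construction.
\item From the same event, we obtain the convergence of all the moments. We also obtain two conclusions that go beyond \cite{mae}: the mean hitting times are bounded uniformly in the initial state, and the law of the state converges exponentially fast, again uniformly.
\item For completeness, we derive in the same way the single-age results \cite[Theorems~3 and~4]{mae}, under the necessary assumption that the polynomial reset rate is not identically zero.
\end{itemize}
Section~\ref{sec:setting} describes the Poisson construction, and Section~\ref{sec:prelim} reduces stability to the existence of synchronizing events. Section~\ref{sec:single} treats the single-age model. Section~\ref{sec:csma}, which does not depend on it, proves the main theorem, and Section~\ref{sec:conclusion} concludes.

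Vectors are written in boldface, and $\|\cdot\|$ is the maximum norm. We write $\Pr_z$ and $\E_z$ for probability and expectation when the initial state is $z$. Results of \cite{mae} are numbered as in its arXiv version.

\section{General Settings}
\label{sec:setting}
Both systems studied below have a right-continuous state $Z(t)=(\x(t),q(t))$ in a set $S$, where $\x(t)$ is a vector of ages and $q(t)$ takes finitely many values. The ages grow deterministically between transitions, and in both systems there is a constant $c\geq0$ such that
\begin{equation}
\|\x(t)\|\leq\max\{\|\x(s)\|,c\}+t-s,\qquad s\leq t.
\label{eq:growth}
\end{equation}

We generate the transitions by the standard thinning construction \cite{lewis,bremaud}. Consider a transition of rate $a\rho(Z)$, where $a>0$ and $\rho\geq0$ is locally bounded. Attach to it an independent Poisson process on $(0,\infty)^2$ with intensity $a\,dt\,du$, and let a point $(t,u)$ trigger the transition at time $t$ if and only if $u\leq\rho(Z(t^-))$. The transition then occurs with intensity $a\rho(Z(t^-))$, as required. When $\rho$ is an indicator, it is enough to use a Poisson process of rate $a$ on the time axis.

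We discard the null event on which two points share a time or a bounded region holds infinitely many points. By \eqref{eq:growth}, only finitely many points can act on a given trajectory in finite time. The same points therefore define the trajectories from \emph{all} initial states. Moreover, $Z(t)$ is computed from $Z(s)$ and the points with times in $(s,t]$, by a rule that is invariant under time shifts.

\section{Preliminaries to the Analysis}
\label{sec:prelim}
\subsection{Recurrence and Stability - Fundamentals}
For $U\subset S$, let
\begin{align*}
\tau_U&=\inf\{t\geq0:Z(t)\notin U\},\\
\tau_{UU}&=\inf\{t\geq\tau_U:Z(t)\in U\}.
\end{align*}
Thus $\tau_{UU}$ is the recurrence time of $U$ if $Z(0)\in U$, and its hitting time otherwise. A set of states is \emph{bounded} if $\|\x\|$ is bounded on it. A \emph{moment} is an expectation $\E_z[f(Z(t))]$, where $f$ is a monomial in the ages multiplied by the indicator of a discrete state.

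\begin{definition}[Positive Recurrence]
The system is uniformly positive recurrent with respect to $U$ if $\sup_{z\in S}\E_z[\tau_{UU}]<\infty$.
\end{definition}
This implies positive recurrence in the sense of \cite{mae}, namely that $U$ is almost surely reached and has a finite mean recurrence time.

\begin{definition}[Lagrange Stability]
The system is Lagrange stable if $\sup_{t\geq0}\E_z[\|\x(t)\|^m]<\infty$ for all $z\in S$ and $m\geq1$.
\end{definition}
A monomial of degree $m$ is at most $\|\x\|^m$, so every moment of such a system is bounded in time.

\begin{definition}[Ergodicity]
The system is uniformly ergodic if it has a unique stationary law $\pi$ and there are $T>0$ and $p\in(0,1]$ such that
\begin{equation}
|{\Pr}_z(Z(t)\in A)-\pi(A)|\leq(1-p)^{\lfloor t/T\rfloor}
\label{eq:tv}
\end{equation}
for all $z\in S$, all $t\geq0$, and all Borel sets $A\subset S$.
\end{definition}

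\subsection{Synchronization - Fundamentals}
All three properties will follow from a single notion.

\begin{definition}[Synchronizing Event]
An event $G$ is synchronizing for $U\subset S$, with duration $T$, if
\begin{enumerate}
\item $G$ has positive probability and depends only on the Poisson points with times in $(0,T]$;
\item on $G$, the state $Z(T)$ is the same for all initial states and belongs to $U$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:sync}
Let $U,V\subset S$ be disjoint Borel sets, with $U$ bounded, and suppose that each has a synchronizing event. Then the system is uniformly positive recurrent with respect to $U$, Lagrange stable, and uniformly ergodic. Moreover, from every initial state, each moment converges to the corresponding moment of $\pi$, which is finite.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sync}.
\end{IEEEproof}

\section{Single Discrete State, Single Age Process}
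\label{sec:single}
In the first model of \cite{mae}, one age $x(t)\in S=[0,\infty)$ grows at unit speed, and every transition resets it to the same value $c\geq0$. Only the sum $\lambda(x)$ of the transition rates matters. It is a polynomial that is non-negative on $[0,\infty)$. The case $\lambda\equiv0$ must be excluded, since then $x(t)=x(0)+t$.

\begin{theorem}
\label{thm:single}
If $\lambda\not\equiv0$, the single-age system is uniformly positive recurrent with respect to every non-empty bounded set $D\subset[c,\infty)$ that is open in $[c,\infty)$. It is also Lagrange stable and uniformly ergodic, and its moments converge to the finite moments of its stationary law.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:single}.
\end{IEEEproof}

\section{Multiple Discrete States, Multiple Age Processes}
\label{sec:csma}
\subsection{Environment Description}
The age-aware CSMA network of \cite{mae} has $n\geq1$ links and parameters $a_i,H_i>0$. The discrete state is $q=0$ when the channel is idle and $q=i$ when link $i$ transmits. The ages are $\x=(x_1,\ldots,x_n,y)$, where $x_i$ is the age at monitor $i$ and $y$ is the age of the packet in the channel. Each $x_i$ grows at unit speed, and so does $y$ when $q\neq0$. There are two kinds of transitions:
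\begin{itemize}
\item \emph{Capture.} When $q=0$, link $i$ captures the channel at rate $a_ix_i$ and generates a packet. Then $q$ becomes $i$, and $y$ starts from $0$.
\item \emph{Delivery.} When $q=i$, the packet is delivered at rate $H_i$. Then $x_i$ takes the value of $y$, after which $y$ and $q$ become $0$.
\end{itemize}
The state space, with its relative topology, is
\[
S=\{(\x,q):0\leq y\leq\min_ix_i,\ \text{and } y=0\text{ if }q=0\}.
\]
The $n$ packet ages of \cite{mae} are recovered as $x_{n+i}=y\mathbf{1}\{q=i\}$. The state space used there requires $y<\min_ix_i$ when $q\neq0$. It is open in $S$, so each set $D\times\{q\}$ of \cite[Theorem~5]{mae} is a non-empty bounded open subset of $S$. No transition increases $\|\x\|$, so \eqref{eq:growth} holds with $c=0$.

Following Section~\ref{sec:setting}, we give link $i$ two Poisson processes. Its \emph{requests} are points $(t,u)$ with intensity $a_i\,dt\,du$, and we call $u$ the \emph{threshold} of the request. A request is \emph{granted}, meaning that link $i$ captures the channel, exactly when
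\begin{equation}
q(t^-)=0\quad\text{and}\quad u\leq x_i(t^-).
\label{eq:grant}
\end{equation}
Its \emph{ticks} occur at rate $H_i$. A tick of link $i$ causes a delivery if $q(t^-)=i$ and is otherwise ignored.

\subsection{The Synchronizing Event}
Let $U\subset S$ be non-empty and open, and pick a state $(\overline{\x},k)\in U$. After increasing its monitor ages slightly and relabeling the links, we may assume that
\[
\overline{x}_1>\cdots>\overline{x}_n>\overline{y}.
\]
Put $W=\overline{x}_1+1$ and $T=(n+1)W$, and define
\[
s_0=0,\quad s_i=W-\overline{x}_i\ \ (1\leq i\leq n),\quad s_{n+1}=W-\overline{y}.
\]
These times increase strictly and lie in $[0,W]$. Choose $\epsilon>0$ so small that consecutive times differ by more than $2\epsilon$, and that $U$ contains every $(\x,k)\in S$ with $\|\x-\overline{\x}\|<\epsilon$. For $1\leq i\leq n+1$, call $(s_{i-1},s_i-\epsilon)$ the $i$-th \emph{gap} and $(s_i-\epsilon,s_i)$ the $i$-th \emph{slot}. Every gap is longer than $\epsilon$.

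A request is \emph{low} if its threshold is at most $T$, and \emph{high} otherwise. We say that the window $(0,W]$ is \emph{good} if the following conditions hold:
\begin{enumerate}
\item Its low requests are exactly one of link $i$ in slot $i$, for $1\leq i\leq n$, and, if $k\neq0$, one of link $k$ in slot $n+1$. All of them have thresholds at most $\epsilon$.
\item Every link has exactly one tick in each gap and no other tick in the window.
\end{enumerate}
No condition is placed on the high requests. We have thus prescribed one point in each of finitely many disjoint sets of positive finite intensity, and no point in a further disjoint set of finite intensity. This has positive probability.

Let $G$ be the event that each of the $n+1$ consecutive windows of length $W$ in $(0,T]$ is good, with time measured from the start of that window. The windows are independent, so $\Pr(G)>0$.

\subsection{Positive Recurrence and Lagrange Stability}
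Fix an outcome in $G$ and an arbitrary initial state. We say that a window is \emph{disturbed} if a high request is granted in it.

\begin{lemma}
\label{lem:schedule}
In an undisturbed window, every link captures the channel. The state at the end of the window belongs to $U$ and is determined by the times of the low requests in that window.
\end{lemma}
\begin{IEEEproof}
Captures can occur only at the low requests. Consider the low request in some slot. In the preceding gap no link captures and every link ticks, so the request finds the channel idle. No packet has been generated since that gap began, so every monitor age exceeds $\epsilon$. By \eqref{eq:grant}, the request is granted.

Let $t_i$ be the time of the low request in slot $i$, measured from the start of the window. For $i\leq n$, the packet generated at $t_i$ is delivered in gap $i+1$. If $k\neq0$, the packet generated at $t_{n+1}$ is still in the channel when the window ends, because no tick follows it. The window therefore ends with $q=k$ and
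\[
x_i=W-t_i\in(\overline{x}_i,\overline{x}_i+\epsilon),\qquad 1\leq i\leq n.
\]
Also, $y=W-t_{n+1}\in(\overline{y},\overline{y}+\epsilon)$ if $k\neq0$, and $y=\overline{y}=0$ if $k=0$. This state lies in $U$ by the choice of $\epsilon$.
\end{IEEEproof}

The next lemma deals with the unbounded rates.

\begin{lemma}
\label{lem:count}
The last of the $n+1$ windows is undisturbed.
\end{lemma}
\begin{IEEEproof}
Call a link \emph{fresh} once it has captured the channel at a positive time. Whenever the channel is idle at a later time $t\leq T$, that packet has been delivered, so the age of the link is less than $T$. Hence no high request of a fresh link is granted in $(0,T]$.

It follows that, as long as some link is not fresh, each window makes at least one more link fresh. In a disturbed window, this is a link whose high request is granted. In an undisturbed window, all the links capture, by Lemma~\ref{lem:schedule}. After $n$ windows every link is fresh, and no high request is granted in the last one.
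\end{IEEEproof}

The main theorem is now immediate.

\begin{theorem}
\label{thm:main}
For every $n\geq1$ and all $a_i,H_i>0$, the age-aware CSMA system has the following properties:
\begin{enumerate}
\item For every non-empty bounded open set $U\subset S$,
\[
\sup_{z\in S}\E_z[\tau_{UU}]<\infty.
\]
\item For every $z\in S$ and every $m\geq1$,
\[
\sup_{t\geq0}\E_z[\|\x(t)\|^m]<\infty.
\]
\item It is uniformly ergodic, and from every initial state its moments converge to the finite moments of its stationary law.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:count}, on $G$, Lemma~\ref{lem:schedule} applies to the last window whatever the initial state is. Thus $G$ is synchronizing, and every non-empty open subset of $S$ has a synchronizing event. If $\|\x\|\leq b$ on $U$, apply Proposition~\ref{prop:sync} to $U$ and $V=\{(\x,q)\in S:\|\x\|>b\}$.
\end{IEEEproof}

Parts 1 and 2 contain Theorems~5 and~6 of \cite{mae}, respectively.

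\begin{remark}
The same proof applies when $a_ix_i$ is replaced by $R_i(x_i)$, where $R_i:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing, and positive on $(0,\infty)$. Give the requests intensity $dt\,du$, and replace $x_i(t^-)$ by $R_i(x_i(t^-))$ in \eqref{eq:grant}. For the thresholds of link $i$, replace the bounds $\epsilon$ and $T$ by $R_i(\epsilon)$ and $R_i(T)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have derived the positive recurrence, the Lagrange stability, and the convergence of the moments of the age-aware CSMA model of \cite{mae} from one construction. A round-robin schedule is written into the Poisson clocks and repeated once more than there are links, after which the initial state is forgotten. The constants obtained in this way are crude, since the synchronizing event is rare. We have not studied the true rate of convergence or the accuracy of the moment closure proposed in \cite{mae}.

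\begin{thebibliography}{12}
\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{yates}
R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.
\bibitem{mae}
A.~Maatouk, M.~Assaad, and A.~Ephremides, ``Age-aware stochastic hybrid systems: Stability, solutions, and applications,'' arXiv:2109.03919.
\bibitem{fresh}
V.~Tripathi, N.~Jones, and E.~Modiano, ``Fresh-CSMA: A distributed protocol for minimizing age of information,'' arXiv:2212.03087.
\bibitem{lewis}
P.~A.~W. Lewis and G.~S. Shedler, ``Simulation of nonhomogeneous Poisson processes by thinning,'' \emph{Naval Res. Logist. Quart.}, vol.~26, no.~3, 1979.
\bibitem{bremaud}
P.~Br\'emaud and L.~Massouli\'e, ``Stability of nonlinear Hawkes processes,'' \emph{Ann. Probab.}, vol.~24, no.~3, 1996.
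\bibitem{borovkov}
A.~A. Borovkov and S.~G. Foss, ``Stochastically recursive sequences and their generalizations,'' \emph{Siberian Adv. Math.}, vol.~2, no.~1, 1992.
\bibitem{propp}
J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov chains and applications to statistical mechanics,'' \emph{Random Structures Algorithms}, vol.~9, 1996.
\bibitem{foss}
S.~G. Foss and R.~L. Tweedie, ``Perfect simulation and backward coupling,'' \emph{Stochastic Models}, vol.~14, no.~1--2, pp.~187--203, 1998.
\bibitem{robert}
P.~Robert and J.~D. Touboul, ``On the dynamics of random neuronal networks,'' arXiv:1410.4072.
\bibitem{hodara}
P.~Hodara, N.~Krell, and E.~L\"ocherbach, ``Non-parametric estimation of the spiking rate in systems of interacting neurons,'' arXiv:1604.07300.
\bibitem{raad}
M.~B. Raad, S.~Ditlevsen, and E.~L\"ocherbach, ``Stability and mean-field limits of age dependent Hawkes processes,'' arXiv:1806.06370.
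\end{thebibliography}

\appendices
\section{Proof of Proposition \ref{prop:sync}}
\label{app:sync}
Let the synchronizing event for $U$ have duration $T$ and probability $p$. Call $(s,s+T]$ a \emph{$U$-block} if the points in this interval, shifted back by $s$, realize that event. Disjoint intervals of length $T$ are $U$-blocks independently, each with probability $p$. At the end of a $U$-block, all trajectories are at the same point of $U$. Define $V$-blocks in the same way, with duration $T'$ and probability $p'$.

\emph{Positive recurrence.} Examine consecutive intervals of length $T'$ until a $V$-block is found. At its end, the state is outside $U$. From there, examine consecutive intervals of length $T$ until a $U$-block is found. At its end, the state is in $U$. Each trial uses points that have not yet been examined, so the two numbers of trials are geometric with parameters $p'$ and $p$. Hence, for every $z\in S$,
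\[
\E_z[\tau_{UU}]\leq \frac{T'}{p'}+\frac{T}{p}.
\]

\emph{Lagrange stability.} Let $B$ be at least $c$, at least $\|\x(0)\|$, and an upper bound for $\|\x\|$ on $U$. Fix $t\geq0$ and an integer $j\geq0$. If $t<jT$, then \eqref{eq:growth} gives $\|\x(t)\|\leq B+jT$. If $t\geq jT$, it gives the same bound whenever one of the $j$ intervals of length $T$ that partition $(t-jT,t]$ is a $U$-block. Therefore,
\[
{\Pr}_z(\|\x(t)\|>B+jT)\leq(1-p)^j.
\]
For every $t$, we conclude that
\[
\E_z[\|\x(t)\|^m]\leq B^m+\sum_{j\geq0}\big(B+(j+1)T\big)^m(1-p)^j,
\]
and the right-hand side is finite and independent of $t$.

\emph{Ergodicity.} Write $\nu P_t$ for the law of $Z(t)$ when $Z(0)$ has law $\nu$ and is independent of the points. Two trajectories driven by the same points agree after the first $U$-block. Thus, for any initial laws $\nu$ and $\nu'$,
\[
\sup_A|\nu P_t(A)-\nu'P_t(A)|\leq(1-p)^{\lfloor t/T\rfloor}.
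\]
Taking $\nu'=\nu P_s$ shows that $\nu P_t$ is Cauchy in total variation as $t\to\infty$. Its limit $\pi$ is stationary, since $\pi P_s=\lim_t\nu P_{t+s}=\pi$. Taking $\nu'=\pi$ and an arbitrary $\nu$ gives \eqref{eq:tv} and the uniqueness of $\pi$.

Finally, let $f$ be the function defining a moment. The variables $f(Z(t))$ converge in law by \eqref{eq:tv}, and they are bounded in $L^2$ by Lagrange stability. They are therefore uniformly integrable, and $\E_z[f(Z(t))]\to\int f\,d\pi<\infty$.

\section{Proof of Theorem \ref{thm:single}}
\label{app:single}
We use a Poisson process of intensity $dt\,du$, in which a point $(t,u)$ resets the age if $u\leq\lambda(x(t^-))$. By Proposition~\ref{prop:sync}, it suffices to find a synchronizing event for each interval $(\overline{x},\overline{x}+\epsilon)$ with $\overline{x}\geq c$ and $\epsilon>0$, because both $D$ and its complement contain such an interval.

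Let $d$ be the degree of $\lambda$, and fix disjoint closed intervals $I_0,\ldots,I_d\subset(0,1)$ of positive length. The function
\[
h(x)=\max_{0\leq j\leq d}\ \min_{s\in I_j}\lambda(x+s)
\]
is continuous, and it is positive on $[0,\infty)$ because $\lambda$ has at most $d$ zeros. Both $h$ and $\lambda$ have a positive, possibly infinite, limit at infinity. Hence there are $\eta,R>0$ such that $h\geq\eta$ on $[0,\infty)$ and $\lambda\geq\eta$ on $[R,\infty)$. Put
\[
T=R+1+\epsilon+\overline{x}-c,\qquad \Lambda=\max_{[0,c+T]}\lambda\geq\eta.
\]
Let $G$ be the event that each set $I_j\times(0,\eta]$ contains a point, and that $(1,T]\times(0,\Lambda]$ contains exactly one point $(t_*,u_*)$, with $R+1<t_*<R+1+\epsilon$ and $u_*\leq\eta$. This event has positive probability.

On $G$, every trajectory is reset during $(0,1)$. Otherwise $x(s)=x(0)+s$ throughout that interval, and the prescribed point in an interval $I_j$ attaining $h(x(0))$ would trigger a reset. Consequently $x(t)\leq c+T$ on $[1,T]$, and $(t_*,u_*)$ is the only point that can act in $(1,T]$. It does act, since $x(t_*^-)\geq t_*-1>R$. For every initial state, we obtain
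\[
x(T)=c+T-t_*\in(\overline{x},\overline{x}+\epsilon),
\]
so $G$ is synchronizing.
\end{document}
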